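# THE COST OF REMOVING STRUCTURAL EQUIVALENCE FROM GRID-BASED SEARCH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grid-based search is known to stay globally convergent when structural equivalence of its positive bases is replaced by the requirement that their cluster points be positive bases. The effect of this relaxation on the number of evaluations needed to come within $\varepsilon$ of the minimizer is studied. The algorithm takes no optional steps, its step length decreases geometrically, and the cost function is strongly convex with a Lipschitz gradient. If all bases have $n+1$ or $2n$ members and the function is twice continuously differentiable, $O(\log(1/\varepsilon))$ evaluations suffice. For every other cardinality the convergence can be arbitrarily slow, even for $\|x\|^2$, step lengths $3^{-k}$, and bases converging to a standard one. One fixed sequence of such bases needs $\exp(\varepsilon^{-\alpha}/2)$ evaluations, $\alpha=\log2/\log3$, from an open set of initial points. Another sequence, whose cardinality may vary, attains the exponent $\alpha$ as an upper limit from almost every initial point. Conversely, every fixed sequence needs at most $\exp(\varepsilon^{-O(1)})$ evaluations from almost every initial point.

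**Keywords.** Derivative free optimization, grid-based optimization, positive bases, rate of convergence, lower bounds.

**Mathematics Subject Classification.** 90C56, 65K05.

**Abbreviated title.** The cost of removing structural equivalence.

## 1. Introduction.

Direct search methods minimize a function $f:\mathbb R^n\to\mathbb R$ by comparing its values at a few points around the current one. Methods that accept every improvement, however small, usually owe their convergence to a lattice containing the trial points. In pattern search [1] the directions come from one finite set. The grid-based search (GBS) of Coope and Price [2] may choose a new positive basis for each grid, but the bases must fall into finitely many classes of structural equivalence.

Bűrmen, Bratkovič, Puhan, Fajfar, and Tuma [3] extended the framework of Lucidi and Sciandrone [4] to direction sets of varying cardinality. They concluded that structural equivalence is unnecessary: any bounded sequence of rational positive bases can be used if its cluster points are positive bases. This raises the question of whether their convergence theorem can be strengthened to include a rate.

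The known results suggest that it can. Under a sufficient decrease test, uniformly well spread directions give accuracy $\varepsilon$ on a smooth strongly convex function in $O(\log(1/\varepsilon))$ evaluations (see [5], [6], and the survey [7]). For pattern search, Dolan, Lewis, and Torczon [8] bound the error at unsuccessful iterations near a nondegenerate minimizer by a multiple of the step length. The closest negative results are the examples of Audet [9], which show among other things that the rationality assumptions of pattern search cannot be dropped. The examples given here keep rationality and all other assumptions of [3], and their cost function is $\|x\|^2$.

The answer turns out to depend on the cardinality of the bases. With $n+1$ or $2n$ directions the linear rate on twice continuously differentiable strongly convex functions survives the relaxation. With any number in between no rate survives. This already happens for five directions in $\mathbb R^3$ converging to $\{e_1,-e_1,e_2,e_3,-e_2-e_3\}$. The search zigzags between two almost opposite directions. A long zigzag needs an accurately placed initial point, but each zigzag squares this accuracy and so prepares a much longer one on the next grid. Slow convergence is therefore not confined to exceptional initial points.

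Section 2 describes the algorithm and the class of cost functions. Section 3 proves the linear rate. Section 4 contains the examples, which are the main result. Section 5 shows that for a fixed sequence of bases and almost every initial point nothing worse than $\exp(\varepsilon^{-O(1)})$ can occur.

**Notation.** The euclidean norm is $\|\cdot\|$, the sum norm is $\|\cdot\|_1$, and $e_i$ are the unit coordinate vectors. An ordered direction set $\mathcal P$ is a tuple of $|\mathcal P|$ vectors and is identified with the matrix having these columns. Measure means Lebesgue measure.

## 2. An overview of GBS.

A positive basis is a tuple whose nonnegative combinations fill $\mathbb R^n$ and from which no member can be deleted without losing this property. It has between $n+1$ and $2n$ members. If it has $2n$, it consists of a linear basis and one negative multiple of each basis vector [10], [11].

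**DEFINITION 2.1.** *A sequence $\{\mathcal P_k\}_{k\ge0}$ of positive bases with rational members is admissible if it is bounded and the limit of every convergent subsequence of constant cardinality is a positive basis.*

This is the requirement of [3, Lemma 3.5 and Section 6]. The original requirement is stronger.

**DEFINITION 2.2.** *An admissible sequence is structured if the determinant of the first $n$ members of $\mathcal P_k$ is bounded away from zero, and the coordinates of the other members with respect to the first $n$ take only finitely many values.*

In [2] these coordinates are also integers. We study GBS without its optional steps, that is, without additional grid points and without the finite process between two grids. Some such restriction is needed for a lower bound, since an optional step could jump to the minimizer. Fix $\theta\in(0,1)$.

BASIC GRID-BASED SEARCH

> Choose $x_0$. **For** $k=0,1,2,\dots$ **do**
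> 1. Set $h_k=\theta^k$ and $x=x_k$.
> 2. **While** $f(x+h_kp)<f(x)$ for some $p\in\mathcal P_k$, choose such a $p$ and replace $x$ by $x+h_kp$.
> 3. Set $x_{k+1}=x$.

A direction that passes the test in step 2 is *improving*, and each replacement is a *move*. All results below hold for every way of choosing among the improving directions. This includes the cyclic order of [2], [3] and the choice of the best direction.

Throughout the paper $f$ is strongly convex with modulus $\mu>0$, its gradient is Lipschitz with constant $L$, and its minimizer is $x^*$. Let $T_k$ be the number of moves on grid $k$. It is finite because $\mathcal P_k$ is rational and the level sets are bounded. Let $N(\varepsilon)$ be the number of evaluations made until the current point satisfies $\|x-x^*\|\le\varepsilon$. Every move needs the value at a new point, and at most $2n$ trials are made from each point on each grid.

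The following estimate is standard (compare [8]).

**LEMMA 2.3.** *For an admissible sequence there are constants $M$ and $R$, independent of $x_0$, such that $1/M\le\|p\|\le M$ for all $p\in\mathcal P_k$ and all $k$, and all points visited on a grid $k\ge1$ satisfy $\|x-x^*\|\le Rh_k$.*

*Proof.* The closure of the sequence is a compact set of positive bases. This gives $M$, and also $\nu>0$ such that $\max_{p\in\mathcal P_k}v^Tp\ge\nu\|v\|$ for all $v$ and $k$. No direction of grid $k-1$ is improving at $x_k$, so
$$0\le-\nu h_{k-1}\|\nabla f(x_k)\|+\tfrac12LM^2h_{k-1}^2 .$$
It remains to use $\|x_k-x^*\|\le\|\nabla f(x_k)\|/\mu$ and the fact that $f(x)\le f(x_k)$ implies $\|x-x^*\|\le\sqrt{L/\mu}\,\|x_k-x^*\|$. □

Consequently, for $\varepsilon<R$,
$$N(\varepsilon)\le1+2n\sum_{k<K}(T_k+1),\qquad K=\left\lceil\frac{\log(R/\varepsilon)}{\log(1/\theta)}\right\rceil. \tag{1}$$

On grid $k$ we use the *scaled point* $z=(x-x^*)/h_k$ and the function
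$$f_k(z)=h_k^{-2}\bigl(f(x^*+h_kz)-f(x^*)\bigr),$$
which has the same constants $\mu$ and $L$. A *descent path* for a function $g$ and a tuple $\mathcal P$ is a sequence $z_0,\dots,z_T$ with $z_{t+1}-z_t\in\mathcal P$ and $g(z_{t+1})<g(z_t)$. Its *word* is the list of directions used. The scaled points on grid $k$ form a descent path for $f_k$ and $\mathcal P_k$.

## 3. Minimal and maximal positive bases.

The grids of an admissible sequence can be arbitrarily fine compared with the step length, so $T_k$ cannot be bounded uniformly by counting grid points. The following property is used instead.

**DEFINITION 3.1.** *A sequence $\{\mathcal P_k\}$ is uniformly independent if there is a constant $C$ such that, for all $k$ and all $\mathcal S\subseteq\mathcal P_k$, every $v\in\operatorname{span}\mathcal S$ can be written as $v=\sum_{p\in\mathcal S}c_pp$ with $\sum|c_p|\le C\|v\|$.*

**LEMMA 3.2.** *An admissible sequence is uniformly independent if it is structured, or if $|\mathcal P_k|\in\{n+1,2n\}$ for all $k$.*

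*Proof.* It suffices to consider linearly independent subsets $\mathcal S$. If no constant exists, there are a subsequence converging to a positive basis $\mathcal P$ and a fixed set of indices whose vectors are independent along the subsequence but dependent in $\mathcal P$. There are at most $n$ of these indices.

In the structured case we may assume that $\mathcal P_k=A_k\mathcal Q$, where $\mathcal Q$ is fixed and the matrices $A_k$ have an invertible limit. Independence is then preserved in the limit.

If $|\mathcal P|=n+1$, the linear relations among its members form a space of dimension one. This space contains a relation with all coefficients positive. Hence every proper subset of $\mathcal P$ is independent.

If $|\mathcal P|=2n$, we may assume that all bases in the subsequence are divided into opposite pairs in the same way. The set of indices meets each pair at most once. The limiting pairs consist of nonzero vectors and lie on $n$ lines spanning $\mathbb R^n$, so the chosen vectors remain independent. Each case gives a contradiction. □

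**THEOREM 3.3.** *Let $f$ be twice continuously differentiable near $x^*$, and let $\{\mathcal P_k\}$ be admissible and uniformly independent. Then for every $x_0$ the sequence $\{T_k\}$ is bounded and $N(\varepsilon)=O(\log(1/\varepsilon))$. In particular this holds for every admissible sequence whose bases have $n+1$ or $2n$ members.*

*Proof.* Let $H=\nabla^2f(x^*)$. Take $k\ge1$ so large that $g=f_k$ satisfies $\|\nabla^2g-H\|\le\mu/(2CM)$ on the ball $\|z\|\le R$. On this ball $g$ has Lipschitz constant $G=LR$. We bound the length of all descent paths in the ball independently of $k$.

Suppose that a nonempty word $W$ occurs in such a path starting at times $a<b$, and that all directions used between these times occur in $W$. Let $D(a)$ and $D(b)$ be the decreases of $g$ along the two copies of $W$. We claim that
$$\|z_b-z_a\|\le\frac{2C}{\mu}\max\{D(a),D(b)\}. \tag{2}$$
Expand $v=z_b-z_a$ in the directions of $W$ as in Definition 3.1. Since $\mu\|v\|^2\le v^THv=\sum c_p\,p^THv$, some $p$ in $W$ satisfies $|p^THv|\ge\mu\|v\|/C$. The two copies of $W$ contain moves $z\to z+p$ and $z+v\to z+v+p$. Their decreases differ by
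$$\left|\int_0^1\!\!\int_0^1p^T\nabla^2g(z+sp+tv)\,v\,ds\,dt\right|\ge\frac{\mu\|v\|}{2C}.$$
Both decreases are positive, so one of them is at least $\mu\|v\|/(2C)$. This proves (2).

We now find numbers $l_i$ such that a path using at most $i$ directions has fewer than $l_i$ moves. Take $l_0=1$. Consider a path using $i$ directions and put $l=l_{i-1}$. Any $l$ consecutive moves use all $i$ directions. Cut the path into blocks of $l$ moves, and group the blocks into segments of $i^l+1$ blocks. Every segment contains two blocks with the same word.

Suppose that $J\ge2$ segments have the same word. Mark two equal blocks at the same positions in each of them. The displacement $v\ne0$ from the start of the first marked block to the start of the second is the same in all $J$ segments. Let $a_1<\dots<a_J$ be the starting times of the first marked blocks. Since $g$ decreases along the path, $D(a_j)\le G\|v\|$ for all $j$. By (2), one marked block in each segment decreases $g$ by at least $\mu\|v\|/(2C)$. Applying (2) also to $a_1$ and $a_J$ gives
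$$(J-1)\frac{\mu\|v\|}{2C}\le g(z_{a_1})-g(z_{a_J})\le G\|z_{a_J}-z_{a_1}\|\le\frac{2CG^2}{\mu}\|v\|.$$
Thus $J\le1+(2CG/\mu)^2$. A segment has at most $i^{l(i^l+1)}$ possible words, so the number of segments is bounded and $l_i$ exists.

It follows that $T_k<l_{2n}$ for all large $k$. The remaining statements follow from (1) and Lemma 3.2. □

## 4. Positive bases of intermediate cardinality.

In this section
$$n+2\le r\le2n-1,\qquad f(x)=\|x\|^2,\qquad\theta=1/3 .$$
Put $d=2n+1-r$, so that $2\le d\le n-1$. Write points as $(s,y,w)\in\mathbb R\times\mathbb R^d\times\mathbb R^{n-d-1}$. The standard positive basis $\mathcal B_r$ consists of the $r$ vectors
$$(\pm1,0,0),\qquad(0,e_i,0),\qquad(0,-e_1-\dots-e_d,0),\qquad(0,0,\pm e_l).$$
We perturb the vectors in the $(s,y)$-space and keep the vectors $(0,0,\pm e_l)$. Moves along the latter do not affect which of the former are improving. The coordinate $w$ is therefore omitted when it plays no role.

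Let $\tau=9^{-d-1}$, and let $j(k)\in\{1,\dots,d\}$ be congruent to $k$ modulo $d$. Take positive rational numbers $\beta_k$, $k\ge k_0$, with
$$\beta_{k_0}\le\tau/100,\qquad\beta_{k+1}\le\beta_k/3. \tag{3}$$
Define
$$b_k=\sum_{i=k}^{k+d-1}\beta_ie_{j(i)}\in\mathbb R^d,\qquad a_k=(1,b_k),\qquad\ell_k=1-2\tau\|b_k\|_1,\qquad\eta_k=\beta_k-\beta_{k+d}.$$
Then
$$b_{k+1}=b_k-\eta_ke_{j(k)},\qquad\ell_{k+1}=\ell_k+2\tau\eta_k,\qquad\tfrac89\beta_k\le\eta_k\le\beta_k,\qquad\|b_k\|_1\le\tfrac32\beta_k. \tag{4}$$
Choose a rational $\gamma_k\in[\eta_k,2\eta_k]$. The tuple $\mathcal P_k$ consists of the vectors $(0,0,\pm e_l)$ and
$$\begin{aligned}
&u_k^i=(-b_{k,i},e_i)\quad(i=1,\dots,d),&&u_k^0=-u_k^1-\dots-u_k^d,\\
&p_k=\ell_{k+1}a_{k+1},&&q_k=-p_k-\gamma_ku_k^{j(k)}.
\end{aligned} \tag{5}$$

**LEMMA 4.1.** *$\mathcal P_k$ is a rational positive basis with $r$ members. Each member is within $4\beta_k$ of the corresponding member of $\mathcal B_r$.*

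*Proof.* The estimate follows from (3) and (4). We drop the index $k$. The vectors $u^0,\dots,u^d$ positively span the hyperplane $a^\perp$ of the $(s,y)$-space, and every linear relation among them has equal coefficients. Also $a^Tp=-a^Tq>0$. So the vectors (5) positively span the $(s,y)$-space, and neither $p$ nor $q$ can be deleted.

Suppose that $u^i=cp+c'q+\sum_{l\ne i}c_lu^l$ with nonnegative coefficients. Multiplying by $a^T$ gives $c=c'$, whence
$$u^i+c\gamma u^j-\sum_{l\ne i}c_lu^l=0 .$$
The coefficient of $u^i$ is positive. Since $d\ge2$, there is an index $l\notin\{i,j\}$, and its coefficient is not positive. This is a contradiction. □

If $p_k,u_k^1,\dots,u_k^d$ and the vectors $(0,0,e_l)$ are listed first, their determinant is $\ell_{k+1}(1+b_k^Tb_{k+1})>1/2$. So these bases also satisfy the determinant condition in Definition 2.2.

Let $Z_k$ be the set of all $z=(s,y)$ such that
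$$\left|a_k^Tz+\tfrac32\ell_k\right|<\tfrac25\tau\beta_k,\qquad2\cdot3^i\tau<y_{j(k-i)}<4^{i+1}\tau\quad(i=1,\dots,d). \tag{6}$$
This set is open, and its volume is $\beta_k$ times a positive constant depending only on $d$. Since $\sum_{i=1}^d4^{i+1}\tau<\frac43(4/9)^3$, its points satisfy
$$y>0,\qquad\|y\|_1<0.12,\qquad|s+\tfrac32|\le\beta_k. \tag{7}$$

**LEMMA 4.2.** *Suppose that the scaled point at the start of grid $k$ lies in $Z_k$. Then its path in the $(s,y)$-space is uniquely determined, $T_k\ge9\tau/\beta_k$, and $\|x_{k+1}\|>3^{-k}/4$. Moreover,*

1. *if $\gamma_k=\eta_k$ and $\beta_{k+1}=9\beta_k^2/\tau$, then grid $k+1$ starts in $Z_{k+1}$;*
2. *for any sequence satisfying (3), the number $\gamma_k$ can be chosen, depending on the point, so that grid $k+1$ starts in $Z_{k+1}$.*

*Proof.* Drop the index $k$ and mark the index $k+1$ by a prime. Put $j=j(k)$ and $u=u^j$. Let $z=(s,y)$ be the starting point and let $\xi=a^Tz+\frac32\ell$. Define
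$$z^t=z+p-t\gamma u,\qquad t=0,1,\dots,$$
so that $z^t+p+q=z^{t+1}$.

A step along $p$ from a point $\zeta$ decreases the squared norm by $2\ell'\varphi(\zeta)$, where
$$\varphi(\zeta)=-a'^T\zeta-\tfrac12\ell'\|a'\|^2 .$$
By (4) we have $a'^Tz=a^Tz-\eta y_j$ and $a'^Tu=-\eta$. Hence
$$\varphi(z^t)=\eta\,(y_j-t\gamma-\rho),\qquad\rho=3\tau+\frac{\xi+\frac32\ell'\|b'\|^2}{\eta}. \tag{8}$$
Here $|\xi|/\eta<0.45\tau$ and $\|b'\|\le\beta/2$, so $2.5\tau<\rho<3.5\tau$. The case $i=d$ of (6) gives $y_j>18\tau$. Let $I$ be the least integer with $y_j-I\gamma\le\rho$. Then
$$I>14\tau/\gamma\ge7\tau/\beta,\qquad-\eta\gamma<\varphi(z^I)\le0. \tag{9}$$
We show that the path is
$$z,\ z^0,\ z^0+p,\ z^1,\ z^1+p,\ \dots,\ z^{I-1}+p,\ z^I. \tag{10}$$

*No other moves are possible.* For $t\le I$ we have $y_j-t\gamma>\rho-\gamma>0$. Together with (7), this shows that every point in (10) has a positive $y$-part with sum norm less than $1/8$. The first coordinates of $z$, $z^t$, and $z^t+p$ are within $3\beta$ of $-3/2$, $-1/2$, and $1/2$, respectively.

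Every such point $\zeta$ therefore satisfies $|\zeta^Tu^i|<1/4$ for $i\ge1$, and $|\zeta^Tu^0|<d/4$. Since $\|u^i\|^2\ge1$ and $\|u^0\|^2\ge d$, none of $u^0,\dots,u^d$ is improving. The three kinds of points are at distance less than $1/4$ from $(-3/2,0)$, $(-1/2,0)$, and $(1/2,0)$, while $p$ and $q$ are within $4\beta$ of $(1,0)$ and $(-1,0)$. So $q$ is not improving at $z$ or $z^t$, and $p$ is not improving at $z^t+p$. By (9), $p$ is not improving at $z^I$.

*All moves in (10) are improving.* For the moves along $p$ this follows from (8) and $\varphi(z)>\varphi(z^0)$. Now let $t<I$. The first coordinate of $z^t$ is negative and $b,b'\ge0$, so $u^Tz^t\ge y_j-t\gamma$. Using $\ell'\eta\le\gamma$ we get
$$\begin{aligned}
\|z^t+p\|^2-\|z^{t+1}\|^2&=2\gamma u^Tz^t-\gamma^2\|u\|^2-2\ell'\varphi(z^t)\\
&\ge2\gamma\rho-\gamma^2\|u\|^2>0 .
\end{aligned}$$
This establishes (10). In particular $T_k\ge2I+1\ge9\tau/\beta$ and $\|z^I\|>1/4$.

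*The next grid starts at $3z^I$.* The coordinate of $z^I$ corresponding to $y_j$ equals $y_j-I\gamma+\ell'b'_j$ and lies in $(2\tau,4\tau)$. Each other $y$-coordinate has increased by a number between $0$ and $\beta$. After multiplication by $3$, the second group of inequalities in (6) thus holds for $k+1$. Further,
$$\left|a'^T(3z^I)+\tfrac32\ell'\right|=\left|3\varphi(z^I)+\tfrac32\ell'\|b'\|^2\right|\le3|\varphi(z^I)|+0.04\,\tau\beta'.$$
Hence $3z^I\in Z_{k+1}$ whenever
$$|\varphi(z^I)|\le\tau\beta'/9. \tag{11}$$

In case 1, (11) follows from (9). In case 2, note that $\Delta=y_j-\rho$ does not depend on $\gamma$ and that $\Delta/\eta>2$. Choose an integer $m$ with $\eta<\Delta/m<2\eta$, and a rational $\gamma$ slightly larger than $\Delta/m$. Then $I=m$, and $|\varphi(z^I)|=\eta(m\gamma-\Delta)$ can be made small enough for (11). □

**THEOREM 4.3.** *Let $n+2\le r\le2n-1$, $f(x)=\|x\|^2$, $\theta=1/3$, and $\alpha=\log2/\log3$.*

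1. *There are an admissible sequence of cardinality $r$ converging to $\mathcal B_r$ and a nonempty open set of initial points for which*
$$T_k\ge27^{2^k}\quad(k\ge0),\qquad N(\varepsilon)\ge\exp(\varepsilon^{-\alpha}/2)\quad(0<\varepsilon\le1/4).$$
2. *For every $x_0\ne0$ and every nonincreasing $\Phi:(0,1)\to(0,\infty)$ there is an admissible sequence of cardinality $r$ converging to $\mathcal B_r$ for which $N(\varepsilon)\ge\Phi(\varepsilon)$ for all small $\varepsilon$.*
3. *There is an admissible sequence, with cardinalities in $\{r,2n-1\}$ and no cluster points other than $\mathcal B_r$ and $\mathcal B_{2n-1}$, such that for almost every $x_0\in\mathbb R^n$*
$$\limsup_{\varepsilon\to0}\frac{\log\log N(\varepsilon)}{\log(1/\varepsilon)}\ge\alpha .$$

*Proof.* The norm of the current point never increases. Whenever Lemma 4.2 applies to grid $k$, we therefore have
$$N(\varepsilon)\ge T_k\ge9\tau/\beta_k\qquad\text{for }\varepsilon\le3^{-k}/4. \tag{12}$$

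*Part 1.* Take $k_0=0$, $\beta_k=(\tau/9)27^{-2^k}$, and $\gamma_k=\eta_k$. Then (3) holds and $\beta_{k+1}=9\beta_k^2/\tau$. The sequence is admissible and converges to $\mathcal B_r$ by Lemma 4.1. If $x_0\in Z_0\times\mathbb R^{n-d-1}$, Lemma 4.2 applies to every grid and gives the bound on $T_k$. Given $\varepsilon$, choose $k$ with $3^{-k-1}/4<\varepsilon\le3^{-k}/4$. Then $2^k>(12\varepsilon)^{-\alpha}$. The bound on $N$ follows from (12) and $12^{-\alpha}\log27>1/2$.

*Part 2.* Choose $k_0\ge1$ such that $z=3^{k_0-1}x_0$ has norm greater than $3$. Choose the numbers $\beta_k$ so that (3) holds and $9\tau/\beta_k\ge\Phi(3^{-k-1}/4)$.

We first steer the search into $Z_{k_0}$. A step longer than twice the norm of the current point is never improving. For $k<k_0-1$ use multiples of $\mathcal B_r$ so large that no move is made. Choose $\zeta$ such that $\|\zeta\|<1$, the vector $\zeta-z$ is rational, and the $(s,y)$-part of $3\zeta$ lies in $Z_{k_0}$. On grid $k_0-1$ use a rational positive basis consisting of $\zeta-z$ and $r-1$ vectors longer than $2\|z\|$. Such a basis is obtained by rescaling the members of a linear image of $\mathcal B_r$. The only move on this grid leads from $z$ to $\zeta$.

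For $k\ge k_0$ use (5), choosing the numbers $\gamma_k$ successively by case 2 of Lemma 4.2. If $k\ge k_0$ and $3^{-k-1}/4<\varepsilon\le3^{-k}/4$, then (12) gives $N(\varepsilon)\ge\Phi(\varepsilon)$.

*Part 3.* Choose powers $\delta_i\le1/27$ of $1/3$ such that $\delta_i\to0$ and $\sum_{i\ge1}\delta_i=\infty$. The sequence is built in stages. Stage $i$ occupies the grids $k_i-1,\dots,ik_i$. On grid $k_i-1$ it uses $(1+\delta_i)\mathcal B_r$. On its other grids it uses (5) with the parameters
$$k_0=k_i,\qquad\beta_k=(\tau/9)\,\delta_i^{2^{k-k_i}},\qquad\gamma_k=\eta_k\qquad(k\ge k_i).$$
All grids outside the stages use $\mathcal B_{2n-1}$. By Lemma 4.1 the sequence is admissible and has the stated cluster points.

Let $Z^{(i)}$ be the set $Z_{k_i}$ of stage $i$. Choose a finite union $Q_i$ of ternary cubes inside $\frac19Z^{(i)}$ that has at least half of its volume. The volume of $Q_i$ is then at least $c\delta_i$, with $c>0$ independent of $i$. Let $E_i$ be the set of $x_0$ for which the $(s,y)$-part of $3^{k_i-2}x_0$ lies in $Q_i+\mathbb Z^{d+1}$. Membership in $E_i$ depends on finitely many ternary digits of the coordinates of $x_0$, beginning at position $k_i-1$.

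The integers $k_i\ge2$ are chosen successively so large that

- grid $k_i-2$ comes after all earlier stages;
- the digits determining $E_i$ come after those determining $E_1,\dots,E_{i-1}$;
- $h_kp\in3^{2-k_i}\mathbb Z^n$ for all $k\le k_i-2$ and $p\in\mathcal P_k$.

The last requirement can be met because $\mathcal B_{2n-1}$ is integral and all denominators in the earlier stages are powers of $3$. On each unit cube with integer vertices the events $E_i$ are independent, and their probabilities are at least $c\delta_i$. By the second Borel–Cantelli lemma, almost every $x_0$ belongs to infinitely many of them.

Let $x_0\in E_i$. The final scaled point of grid $k_i-2$ is congruent to $3^{k_i-2}x_0$ modulo $\mathbb Z^n$. No member of $\mathcal B_{2n-1}$ is improving there, so
$$|s|\le\tfrac12,\qquad y_1,y_2\ge-\tfrac12,\qquad y_1+y_2\le1,\qquad|y_l|\le\tfrac12\quad(l>2).$$
By (7), the points of $Q_i$ have $|s|<1/2$ and $0<y_l<1/2$ for all $l$. No nonzero integer translate of such a point satisfies the displayed inequalities. Hence grid $k_i-2$ ends in $Q_i$.

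Grid $k_i-1$ thus starts in $\frac13Z^{(i)}$, where $|s|<(1+\delta_i)/2$, $y>0$, and $\|y\|_1<1/8$. No move on this grid changes $(s,y)$. So grid $k_i$ starts in $Z^{(i)}$, and Lemma 4.2 applies to the rest of the stage. By (12),
$$N(3^{-ik_i}/4)\ge27^{2^{(i-1)k_i}} .$$
Letting $i\to\infty$ through the indices with $x_0\in E_i$ completes the proof. □

For $r=2n-1$, and in particular for $n=3$, the sequence in part 3 has constant cardinality and converges to $\mathcal B_r$.

The bounds on $N(\varepsilon)$ carry over to every rational $\theta\in[1/3,1)$, including $\theta=1/2$. On grid $i$ use $3^{-k}\theta^{-i}\mathcal P_k$, where $k$ is the largest integer with $3^{-k}\ge\theta^i$. This only repeats some of the sets of steps, and no move is made on a repetition. The scale factors lie in $[1,3)$, so the new sequence is admissible, although it need not converge.

## 5. GBS from almost every initial point.

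In part 2 of Theorem 4.3 the bases depend on the initial point. We now show that a fixed sequence cannot be arbitrarily slow on a set of positive measure. The function $f$ and the ratio $\theta$ are again as in Section 2. In the two lemmas $g$ is any of the functions $f_k$, the radius $R$ is arbitrary, and $\mathcal P$ is any tuple of $r\le2n$ vectors.

The first lemma uses the pigeonhole argument of Hilbert's cube lemma [12]. Define
$$\Lambda_0=1,\qquad\Lambda_{i+1}=\Lambda_i\bigl((2n)^{\Lambda_i}+1\bigr),\qquad\Lambda=\Lambda_{n+1},\qquad\mathcal M=\{m\in\mathbb Z^r:\|m\|_1\le\Lambda\}.$$

**LEMMA 5.1.** *Suppose that $\|\mathcal Pm\|\ge\sigma>0$ whenever $m\in\mathcal M$ and $\mathcal Pm\ne0$. Then a descent path starting in the ball $\|z\|\le R$ has at most $\Lambda(1+LR^2/(\mu\sigma^2))$ moves.*

*Proof.* A descent path with $\Lambda_i$ moves contains all points of a cube
$$z+\sum_{l\in J}v_l,\qquad J\subseteq\{1,\dots,i\},$$
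with nonzero $v_1,\dots,v_i$. This is clear for $i=0$. A path with $\Lambda_{i+1}$ moves has two blocks of $\Lambda_i$ moves with the same word. A cube in the first block and its translate in the second give the induction step. The translation is nonzero because a descent path never revisits a point.

For $i=n+1$ the vectors $v_l$ are linearly dependent. Replacing $z$ by $z+v_l$ and $v_l$ by $-v_l$ leaves the cube unchanged. So we may assume that $\sum c_lv_l=0$ with $c_l\ge0$ and $\sum c_l=1$. Each $v_l$ has the form $\mathcal Pm$ with $m\in\mathcal M$. Strong convexity gives
$$\sum_lc_l\bigl(g(z+v_l)-g(z)\bigr)\ge\frac\mu2\sum_lc_l\|v_l\|^2\ge\frac{\mu\sigma^2}2 .$$
Thus any $\Lambda$ consecutive moves decrease $g$ by at least $\mu\sigma^2/2$. The total decrease is at most $LR^2/2$. □

If the entries of $\mathcal P_k$ have a common denominator $D_k$, the lemma gives $T_k=O(D_k^2)$. Rapidly growing denominators are therefore unavoidable in Theorem 4.3. The next estimate does not depend on the denominators.

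**LEMMA 5.2.** *Let $1/M\le\|p\|\le M$ for all $p\in\mathcal P$, and let $T\ge1$. The points of the ball $\|z\|\le R$ from which some descent path has more than $T$ moves form a set of measure at most $C_0T^{-\kappa}$. Here $\kappa>0$ depends only on $n$, and $C_0$ only on $n,\mu,L,M,R$.*

*Proof.* All constants $C_i$ below depend only on $n,\mu,L,M,R$. We may assume that $T$ exceeds such a constant. Put
$$B=4n+3,\qquad\kappa=\frac1{3B^{2n}},\qquad\sigma_i=T^{-\kappa B^i},\qquad V_i=\operatorname{span}\{m\in\mathcal M:\|\mathcal Pm\|\le\sigma_i\}.$$
The subspaces $V_i\subseteq\mathbb R^r$ decrease, so $V_i=V_{i+1}$ for some $0\le i\le2n$. Write $\sigma=\sigma_i$. Then $T^{-1/3}\le\sigma\le T^{-\kappa}$.

Let $\Pi$ be the orthogonal projection onto $V_i$, and let $\mathcal P'=\mathcal P-\mathcal P\Pi$. The space $V_i$ has a basis of vectors $m$ from the finite set $\mathcal M$ with $\|\mathcal Pm\|\le\sigma^B$. Hence $\|\mathcal P-\mathcal P'\|\le C_1\sigma^B$. If $m\in\mathcal M$ and $\mathcal P'm\ne0$, then $m\notin V_i$, and so
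$$\|\mathcal P'm\|\ge\sigma-C_1\Lambda\sigma^B\ge\sigma/2 .$$
By Lemma 5.1, descent paths for $\mathcal P'$ starting in the ball have fewer than $T'=\lceil C_2\sigma^{-2}\rceil$ moves. For large $T$ we have $T'\le T$.

Let $z_0,\dots,z_{T'}$ be a descent path for $\mathcal P$ with $\|z_0\|\le R$. It stays in the ball of radius $R\sqrt{L/\mu}$. Follow the same word from $z_0$ with the directions of $\mathcal P'$. Corresponding points differ by at most $C_1T'\sigma^B\le1$, and some step of the new path fails to decrease $g$. Therefore some move of the original path decreases $g$ by at most $C_3\sigma^{B-2}$. This means that
$$|g(z_0+\mathcal Pm+p)-g(z_0+\mathcal Pm)|\le C_3\sigma^{B-2} \tag{13}$$
for some $p\in\mathcal P$ and $m\in\{0,\dots,T'\}^r$.

Fix $p$ and $m$. By strong convexity, the difference in (13), as a function of $z_0$, has derivative at least $\mu\|p\|\ge\mu/M$ in the direction $p/\|p\|$. By Fubini's theorem, (13) holds on a subset of the ball of measure at most $C_4\sigma^{B-2}$. Summing over at most $2n(T'+1)^{2n}$ pairs $(p,m)$ gives the bound
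$$C_5\sigma^{B-2-4n}=C_5\sigma\le C_5T^{-\kappa}.\qquad\square$$

**THEOREM 5.3.** *There is a constant $A>1$, depending only on $n$, with the following property. Fix $f$, $\theta$, and an admissible sequence that does not depend on $x_0$. For almost every $x_0$ there is a constant $c$ such that every run from $x_0$ satisfies*
$$T_k\le\exp(cA^k)\quad(k\ge0),\qquad N(\varepsilon)\le\exp\left(c\,\varepsilon^{-\log A/\log(1/\theta)}\right)\quad(0<\varepsilon<1).$$

*Proof.* The constant $R$ of Lemma 2.3 can be enlarged at will, so it suffices to treat initial points with $\|x_0-x^*\|\le R$. Let $A=1+8n/\kappa$. For $\lambda\ge2$ put $t_k=\lambda^{A^k}$. Let $F_k$ be the set of these initial points from which some run has $T_i\le t_i$ for all $i<k$ and $T_k>t_k$.

In such a run $x_k-x_0$ is determined by how often each direction was used on each earlier grid. It therefore belongs to a set that does not depend on $x_0$ and has at most
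$$\prod_{i<k}(t_i+1)^{2n}\le\prod_{i<k}t_i^{4n}\le t_k^{4n/(A-1)}=t_k^{\kappa/2}$$
elements. For each element, Lemma 5.2 confines $x_0$ to a set of measure at most $h_k^nC_0t_k^{-\kappa}$. The outer measure of $\bigcup_kF_k$ is thus at most
$$C_0\sum_{k\ge0}\lambda^{-\kappa A^k/2},$$
which tends to zero as $\lambda\to\infty$. Hence for almost every $x_0$ there is a $\lambda$ such that $T_k\le\lambda^{A^k}$ for all $k$ and all runs. The bound on $N(\varepsilon)$ follows from (1) after enlarging $c$. □

## 6. Conclusions.

Structural equivalence is not needed for the convergence of GBS, but it does protect the rate of the basic algorithm. On twice continuously differentiable strongly convex functions with a Lipschitz gradient, uniform independence is enough for a linear rate. This property is automatic for admissible sequences of minimal and maximal positive bases, and hence for all admissible sequences when $n\le2$.

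For each of the cardinalities $n+2,\dots,2n-1$, no rate can be added to the convergence theorem of [3] without further assumptions. If the bases are fixed in advance and a null set of initial points is ignored, the worst cost is exponential in a power of $1/\varepsilon$. Theorems 4.3 and 5.3 agree on this form of growth but not on the power, whose best value remains open.
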